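# A recalibrated discrepancy principle for choosing $k$ in $k$-NN regression: a $1/n$ remainder and the optimal number of fits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to choose $k$ in $k$-NN regression from few fitted estimators, with unknown noise level and no hold-out data. Averyanov and Celisse bound the error of the minimum discrepancy principle by four times the risk at the bias-variance trade-off, plus a remainder of order $\sqrt{\log n/n}$. We propose a discrepancy rule whose threshold is re-estimated as $k$ grows. It has a leading constant close to one and a remainder of order $1/n$, and it uses $O(\log n)$ fits. A second version competes with the best $k$ for the monotone envelope of the bias, with the same remainder in expectation, using only $\log_2\log n+O(1)$ fits. We prove that this number is optimal, up to the additive constant, among all rules based on empirical risks. Both versions are minimax-optimal in the population norm over Hölder classes of order at most one, in every dimension.

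## 1 Introduction

The accuracy of the $k$-NN regression estimator depends on $k$, and the best value depends on the unknown regression function (Györfi et al., 2002). Data-driven choices with theoretical guarantees include generalized and leave-one-out cross-validation (Li, 1987; Azadkia, 2019) and minimal penalties (Arlot and Bach, 2009). These methods fit every candidate before selecting one.

Averyanov and Celisse (2020), cited below as [AC], proposed to save computation by early stopping. Their rule decreases $k$ from $n$ until the empirical risk falls below an estimate of the noise variance. Their main theorem has leading constant $4$ and a remainder of order $\sqrt{\log n/n}$, which is smaller than the Lipschitz minimax rate only when $d>2$. The rule may still need almost $n$ fits. This leaves open how accurate a discrepancy rule can be and how many fits it needs.

**Contribution.** We introduce a rule that increases $k$ along a ladder of values and re-estimates the noise level at each rung.

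- With a dense ladder, it improves the main theorem of [AC] for the same benchmark $k^*$. The constant $4$ becomes arbitrarily close to $\min\{3/2,\ k^*/(k^*-2)\}$, the remainder becomes $O(\sigma^2/n)$, and the number of fits becomes $O(\log n)$. The regression function need not be bounded, and the noise need only be sub-Gaussian.
- With a sparse ladder, it satisfies an oracle inequality for the monotone envelope of the bias, with leading constant arbitrarily close to one and expected remainder $O(\sigma^2/n)$. It uses $\log_2\log n+O(1)$ fits.
- Every rule based on empirical risks needs $\log_2\log n-O(1)$ fits to satisfy such an inequality, with any fixed constant and even when the noise level is known.

We also show that the original rule has error at least of order $n^{-1/2}$ when the regression function is zero, so a change of rule is necessary.

**Outline of the paper.** Section 2 sets up the model. Section 3 reviews earlier work and defines the rule. Section 4 states the upper bounds, Section 5 states the lower bounds, and Section 6 concludes. Full proofs are in the supplementary material.

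## 2 Statistical model, main assumption, and notation

We observe
$$y_i=f^*(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
at distinct points $x_i\in\mathbb R^d$. In vector form, $Y=F^*+\varepsilon$. The design is fixed except in Corollary 1.

**Assumption 1 (Sub-Gaussian noise).** The $\varepsilon_i$ are independent and centered, with a common unknown variance $\sigma^2>0$. For some $K$, they satisfy $\mathbb E\exp(\varepsilon_i^2/(K^2\sigma^2))\le2$.

Gaussian noise satisfies this with $K=2$.

**Notation.** We write $\|h\|_n^2=n^{-1}\sum_ih(x_i)^2$, and similarly for vectors. For a random design with law $\mathbb P_X$, we write $\|h\|_2^2=\int h^2\,d\mathbb P_X$. The Euclidean norm is $\|\cdot\|$. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. The letter $C$ denotes absolute constants. The constants $c,c_1,\dots$ depend only on $K$ and on an upper bound for the number $\kappa$ defined below. The values of $C$ and $c$ may vary between occurrences.

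## 3 $k$-NN estimator and recalibrated discrepancy rule

### 3.1 $k$-NN regression estimator

Let $\mathcal N_k(x)$ index the $k$ design points closest to $x$, with ties broken by a fixed rule. Set
$$f^k(x)=\frac1k\sum_{j\in\mathcal N_k(x)}y_j .$$
The vector of fitted values is $A_kY$, where $(A_k)_{ij}=k^{-1}\mathbb I\{j\in\mathcal N_k(x_i)\}$. Each design point is its own nearest neighbor, so $\operatorname{tr}A_k=\operatorname{tr}A_k^\top A_k=n/k$. Hence
$$\mathrm{MSE}(k):=\mathbb E\|f^k-f^*\|_n^2=B^2(k)+V(k),$$
with $B^2(k)=\|(I_n-A_k)F^*\|_n^2$ and $V(k)=\sigma^2/k$. The bias need not be monotone in $k$.

The empirical risk $R_k=\|(I_n-A_k)Y\|_n^2$ has expectation $\sigma^2+B^2(k)-V(k)$. We call one evaluation of $R_k$ a *fit*.

Put $\kappa=\max_k\|A_k\|_2$. By Lemma 2, $\kappa$ is bounded in terms of $d$ alone. The proofs in [AC] use the bound $\|I_n-A_k\|_2\le2$, under which $\kappa\le3$. That bound can fail: if $x_1=0$ and the other points are orthonormal, then $\|A_2\|_2\ge\sqrt n/2$. We therefore keep $\kappa$ explicit, as Li (1987) and Arlot and Bach (2009) do.

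### 3.2 Related work

**Cross-validation.** Li (1987) proved the asymptotic optimality of generalized cross-validation for $k$-NN. Azadkia (2019) obtained a non-asymptotic bound for leave-one-out, with a remainder of order $\sqrt{\log n/n}$.

**Penalized estimators.** The strongest non-asymptotic bound we know for this problem is that of Arlot and Bach (2009):
$$(1+\eta)\min_k\|f^k-f^*\|_n^2+O\big(\sigma^2\log n/(\eta n)\big).$$
It uses all $n$ fits. It assumes Gaussian noise and that $B^2(k)\le\sigma^2\sqrt{\log n/n}$ for some $k\ge\sqrt n$. Baraud, Giraud and Huet (2014) treat general weighted families with a larger leading constant. Kneip (1994) obtained remainders without logarithms for ordered smoothers, but $k$-NN matrices are in general neither symmetric nor commuting. From this literature we borrow the use of union bounds weighted by the degrees of freedom.

**Early stopping.** For truncated SVD, Blanchard, Hoffmann and Reiß (2018) showed that residual-based rules moving from coarse to fine models cannot adapt below the level $n^{-1/2}$. For known $\sigma$, they overcome this with a second selection step among about $\sqrt n\log n$ estimators. Stankewitz (2020) studies smoothed residuals instead. Our final selection step follows the two-step idea. Our lower bound applies the chi-square comparison of Blanchard, Hoffmann and Reiß at many scales and to adaptively chosen fits.

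**Lepskii principle and search strategies.** Moving from fine to coarse estimators and working with a monotone bound on the bias go back to Lepskii (1991); Bauer (2010) gives a fast variant. Carmon and Hinder (2022) tune step sizes by bisection on a logarithmic scale. Grids similar to our sparse ladder appear in batched bandits (Perchet et al., 2016).

### 3.3 Bias-variance trade-off and recalibrated discrepancy rule

The reference value and the stopping rule of [AC] are
$$k^*=\min\{k:\ B^2(k)\ge V(k)+2B^2(2)\},\qquad k^\tau=\max\{k:\ R_k\le2R_2\}.$$
Here $2B^2(2)=2\mathbb ER_2-\sigma^2$, and $k^*=n$ if the first set is empty. For $n\ge3$ we have $k^*\ge3$.

For bounded $f^*$ and Gaussian noise, Theorem 1 of [AC] states that, with probability at least $1-18e^{-v}-O(1/n)$,
$$\|f^{k^\tau}-f^*\|_n^2\le8V(k^*)+4B^2(2)+O\Big(\sqrt{\tfrac{v+\log n}{n}}+\tfrac vn\Big).\tag{1}$$
When the set defining $k^*$ is nonempty, $2V(k^*)+2B^2(2)\le\mathrm{MSE}(k^*)$. The main term of (1) is then at most $4\,\mathrm{MSE}(k^*)$.

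We use two benchmarks:
$$\mathcal R^*=\min\Big\{\frac32,\frac{k^*}{k^*-2}\Big\}\big(2V(k^*)+2B^2(2)\big),$$
$$\overline{\mathcal R}=\min_{2\le k\le n}\Big\{\frac{k+1}{k-1}\max_{m\le k}B^2(m)+V(k)\Big\}.$$

The rule is built from the statistics $S_k(t)=\frac{k+t}{k-1}R_k$ for $k\ge2$. Their expectations are
$$\mathbb ES_k(t)=\sigma^2+\frac{k+t}{k-1}B^2(k)+tV(k).$$
Thus $S_2(0)=2R_2$ is the threshold of [AC], and $S_k(1)$ is the final prediction error of Akaike (1970).

Fix an integer $N$ with $20\le N\le n$, and put $\eta=1/N$. Let $\mathcal G$ consist of the terms not exceeding $n$ of the sequence $g_0=2$, $g_{i+1}=\lceil(1+\eta)g_i\rceil$. For $x\ge2$, let $[x]$ be the largest point of $\mathcal G$ not exceeding $x$. We consider two ladders $2=a_0<\dots<a_J=\max\mathcal G$.

- The **dense ladder** is all of $\mathcal G$.
- The **sparse ladder** starts with $2,3,\dots,N$ and continues with
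$$a_{j+1}=\Big[\frac{2\sqrt{na_j}}{\log(en/a_j)}\Big].$$

For $j<J$, set $\theta_j=a_j/(4a_{j+1})$ and define the recalibrated threshold
$$T_j=\min_{i\le j}S_{a_i}(\theta_i).$$
The rule has three steps.

1. **Climb.** Stop at the first $j$ with $S_{a_{j+1}}(-2)>T_j$, and set $k_-=a_j$, $k_+=a_{j+1}$. If there is no such $j$, set $k_-=k_+=a_J$.
2. **Bisect.** While $\mathcal G$ has points strictly between $k_-$ and $k_+$, let $k$ be a median one. Replace $k_-$ by $k$ if $S_k(-2)\le T_j$, and replace $k_+$ by $k$ otherwise.
3. **Select.** Return a minimizer $\widehat k$ of $S_k(1)$ over $\mathcal W=\mathcal G\cap[k_-/8,\ Nk_+]$.

**Remarks.** The rule does not use $\sigma$, $K$ or $\kappa$. The integer $N$ sets the precision of the leading constant, and $N=20$ already gives all the rates below.

The motivation is as follows. The threshold should approximate the realized noise level $\|\varepsilon\|_n^2$, which is common to all the $R_k$. In the absence of bias, $S_a(0)$ does so within about $\sigma^2/\sqrt{na}$. Testing a value $k$ requires accuracy $\sigma^2/k$. A fit at $a$ can therefore calibrate tests up to $k\approx\sqrt{na}$, and each successful test supplies a more accurate threshold.

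## 4 Theoretical optimality result

**Theorem 1 (Upper bound in the empirical norm).** *Under Assumption 1, the following hold for every $f^*$ and every $v\ge0$.*

*(i) With the dense ladder, with probability at least $1-e^{-v}$,*
$$\|f^{\widehat k}-f^*\|_n^2\le\Big(1+\frac{14}N\Big)\min\{\mathcal R^*,\overline{\mathcal R}\}+\frac{c\,\sigma^2N(v+\log N)}n .$$
*The rule uses at most $2N\log n$ fits, all at values $k\le12N\widehat k$.*

*(ii) With the sparse ladder, with probability at least $1-e^{-v}$,*
$$\|f^{\widehat k}-f^*\|_n^2\le\Big(1+\frac{14}N\Big)\overline{\mathcal R}+\frac{c\,\sigma^2}n\Big(N(v+\log N)+\sqrt v\,\min\{\sqrt n,e^{c\sqrt v}\}\Big).$$
*The rule uses at most $\log_2\log n+CN\log N$ fits.*

*Both bounds also hold in expectation, with remainder $c\,\sigma^2N\log N/n$.*

*Sketch of the proof.* Appendix C bounds all fluctuations by a small fraction of the bias and variance, plus one random variable of mean $O(\sigma^2/n)$. The rest of the argument, in Appendix D, is deterministic. Fix a target value $k$.

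- If $k$ lies in the final window, Step 3 competes with it directly.
- If $k$ lies above the window, the failed test shows that the variance at the top of the window is already small compared with the benchmark.
- If $k$ lies below the window, the threshold from the last rung before $k$ controls the bias at $k_-$.

Appendix E completes the proof and counts the fits.

We make four comments.

First, $\mathcal R^*\le3V(k^*)+3B^2(2)$. For fixed $N\ge42$, part (i) therefore improves the main term of (1) for every $f^*$, and it improves the order of the remainder and the probability. When the set defining $k^*$ is nonempty, the constant in front of $\mathrm{MSE}(k^*)$ tends to one as $N$ and $k^*$ grow.

Second, both benchmarks are at least $\sigma^2/n$. For fixed $N$, the expected error is thus within a constant factor of the benchmark for every $f^*$, down to the parametric rate. A remainder of order $\log n/n$ would not give this.

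Third, suppose that the bias is nondecreasing and that $k_o$ minimizes $\mathrm{MSE}(k)$ over $k\ge2$. Then $\overline{\mathcal R}\le\frac{k_o+1}{k_o-1}\mathrm{MSE}(k_o)$, so both versions compete with the best $k$. For an arbitrary bias, our benchmarks can be larger than $\min_k\mathrm{MSE}(k)$, and we claim no inequality against that minimum. In that case neither Theorem 1 nor the bound of Arlot and Bach implies the other.

Fourth, given sorted neighbor lists, running sums compute the dense version in $O(Nn\widehat k)$ operations. For fixed $N$, this is the order of the cost of evaluating the selected estimator directly at the design points.

**Example 1.** For $0<\alpha\le1$, let $\mathcal F_\alpha(L)$ be the class of functions on $[0,1]^d$ with $|f(x)-f(x')|\le L\|x-x'\|^\alpha$. For a uniform design and Gaussian noise, the minimax risk in the squared population norm is of order $n^{-2\alpha/(2\alpha+d)}$ (for the lower bound, see Györfi et al., 2002, Theorem 3.2).

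**Corollary 1 (Upper bound in the population norm).** *Let the covariates be i.i.d. with a density on $[0,1]^d$, independent of a noise satisfying Assumption 1. If $2\alpha>d$, assume also that the density is at least $p_{\min}>0$. For either ladder and every $f^*\in\mathcal F_\alpha(L)$,*
$$\mathbb E\|f^{\widehat k}-f^*\|_2^2\le c'\,n^{-2\alpha/(2\alpha+d)},$$
*where $c'$ depends only on $d,\alpha,L,\sigma,K,N$ and, when it is used, $p_{\min}$.*

The corresponding corollary of [AC] is stated for $\alpha=1$ and $d>2$.

## 5 Comparison to other model selection rules

No analysis of $k^\tau$ can give a remainder of smaller order than $n^{-1/2}$.

**Proposition 1 (Lower bound for the original rule).** *Let $f^*=0$ and let the noise be Gaussian. If $n\ge n_0(\kappa)$, then*
$$\mathbb P\Big(\|f^{k^\tau}-f^*\|_n^2\ge\frac{\sigma^2}{5\sqrt n}\Big)\ge\frac1{10}.$$

For the same function, both versions of $\widehat k$ have risk $O(\sigma^2/n)$.

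We next bound the number of fits from below. A *$q$-fit rule* queries $R_k$ at no more than $q$ values of $k$ and returns some $\widetilde k\in\{1,\dots,n\}$, which need not have been queried. Each query and the output may depend on the design, $\sigma$, the earlier answers, and an independent random seed.

For suitable $q$, this class contains $k^\tau$, $\widehat k$, AIC, Mallows' $C_p$, generalized cross-validation and minimal penalties. It also contains leave-one-out, whose criterion is $(1+1/k)^2R_{k+1}$.

**Theorem 2 (Lower bound on the number of fits).** *Let $n\ge2$ be a power of two and let the noise be Gaussian. There is a design in $[0,1]$ with the following property. Suppose that $\Gamma\ge1$ and that a $q$-fit rule satisfies*
$$\mathbb E\|f^{\widetilde k}-f^*\|_n^2\le\Gamma\sigma^2/m\tag{2}$$
*whenever $|f^*|\le\sigma$, $2\le m\le n$, and $B^2(k)=0$ for all $k\le m$. Then*
$$q\ge\log_2\log n-\log_2\log(2\Gamma)-C.$$

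For the functions in (2), each of $\mathcal R^*$, $\overline{\mathcal R}$ and $\min_k\mathrm{MSE}(k)$ is at most $3\sigma^2/m$. An oracle inequality for any of these benchmarks, with a fixed constant and remainder $O(\sigma^2/n)$, therefore implies (2) with $\Gamma$ fixed. On the line, $\kappa\le\sqrt2$. So for fixed $N$, the number of fits in Theorem 1(ii) is optimal up to an additive constant.

## 6 Conclusion

Re-estimating the threshold reduces the remainder of the discrepancy principle for $k$-NN regression to order $1/n$. For the envelope benchmark, $\log_2\log n+O(1)$ empirical risks are necessary and sufficient.

The results are theoretical. We have not optimized the constants, and for the sparse ladder $c$ grows quickly with $\kappa$. We leave open how many fits are needed to compete with $\min_k\mathrm{MSE}(k)$ when the bias oscillates.

## References

- Akaike, H. (1970). Statistical predictor identification. *Ann. Inst. Statist. Math.* 22.
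- Arlot, S. and Bach, F. (2009). Data-driven calibration of linear estimators with minimal penalties. arXiv:0909.1884.
- Averyanov, Y. and Celisse, A. (2020). Minimum discrepancy principle strategy for choosing $k$ in $k$-NN regression. arXiv:2008.08718.
- Azadkia, M. (2019). Optimal choice of $k$ for $k$-nearest neighbor regression. arXiv:1909.05495.
- Baraud, Y., Giraud, C. and Huet, S. (2014). Estimator selection in the Gaussian setting. *Ann. Inst. H. Poincaré Probab. Statist.* 50.
- Bauer, F. (2010). Parameter choice by fast balancing. arXiv:1008.0620.
- Blanchard, G., Hoffmann, M. and Reiß, M. (2018). Early stopping for statistical inverse problems via truncated SVD estimation. *Electron. J. Stat.* 12.
- Carmon, Y. and Hinder, O. (2022). Making SGD parameter-free. *COLT*.
- Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.
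- Kneip, A. (1994). Ordered linear smoothers. *Ann. Statist.* 22.
- Lepskii, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.
- Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.* 15.
- Perchet, V., Rigollet, P., Chassang, S. and Snowberg, E. (2016). Batched bandit problems. *Ann. Statist.* 44.
- Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.
- Stankewitz, B. (2020). Smoothed residual stopping for statistical inverse problems via truncated SVD estimation. *Electron. J. Stat.* 14.
- Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* 5.

# Supplementary material

Appendix A recalls known tools, and Appendix B introduces notation. Appendices C–E prove Theorem 1. Appendices F, G and H prove Corollary 1, Proposition 1 and Theorem 2.

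## A Auxiliary lemmas

**Lemma 1 (Sub-Gaussian and Hanson–Wright inequalities; see Rudelson and Vershynin, 2013).** *Under Assumption 1, for any vector $b$, matrix $G$ and $x\ge0$, each of the following holds with probability at least $1-2e^{-x}$:*
$$|\langle b,\varepsilon\rangle|\le CK\sigma\|b\|\sqrt x,\qquad|\varepsilon^\top G\varepsilon-\sigma^2\operatorname{tr}G|\le CK^2\sigma^2\big(\|G\|_F\sqrt x+\|G\|_2\,x\big).$$

**Lemma 2 (Cone argument of Stone, 1977).** *If $\gamma_d$ cones of angular diameter less than $\pi/3$ cover $\mathbb R^d$, then $\kappa^2\le\gamma_d$.*

*Proof.* Center the cones at $x_j$. Suppose one cone contains $k$ points $x_i\ne x_j$ with $j\in\mathcal N_k(x_i)$. The one farthest from $x_j$ is strictly closer to each of these $k$ points than to $x_j$, which is a contradiction. So the column sums of $A_k$ are at most $(1+\gamma_d(k-1))/k\le\gamma_d$. The row sums equal one, and $\|A_k\|_2^2$ is at most the product of the largest row sum and the largest column sum. ∎

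## B Main quantities and notation

Recall that $\eta\le1/20$. The grid $\mathcal G$ contains $2,\dots,N$. The ratio of consecutive grid points lies in $[1+\eta,3/2]$, and it is at most $1.1$ from $N$ onward. Moreover,
$$k\le(1+\eta)[k]\quad\text{for integers }2\le k\le n,\qquad\sum_{k\in\mathcal G}\frac kn\le N+1.\tag{3}$$
Since $2\sqrt\lambda/\log(e\lambda)\ge\sqrt e>1.1$ for $\lambda\ge1$, the sparse ladder increases strictly until it reaches $\max\mathcal G$.

Write $Z=\|\varepsilon\|_n^2$ and $\mathcal L_k=\|f^k-f^*\|_n^2$, and define
$$\Delta_k=3\,|R_k-Z-B^2(k)+V(k)|+\frac4k|Z-\sigma^2|+|\mathcal L_k-\mathrm{MSE}(k)|.$$
Set $\eta_k=\min(\eta,\theta_j)$ if $k=a_j$ with $j<J$, and $\eta_k=\eta$ otherwise. Let
$$\Xi=\max_{k\in\mathcal G}\big(\Delta_k-\eta B^2(k)-\eta_kV(k)\big)_+ .$$
A direct computation gives
$$S_k(t)-Z-\frac{k+t}{k-1}B^2(k)-tV(k)=\frac{k+t}{k-1}\big(R_k-Z-B^2(k)+V(k)\big)+\frac{t+1}{k-1}(Z-\sigma^2).$$
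Hence, for $k\in\mathcal G$ and $-2\le t\le1$,
$$\Big|S_k(t)-Z-\frac{k+t}{k-1}B^2(k)-tV(k)\Big|+|\mathcal L_k-\mathrm{MSE}(k)|\le\eta B^2(k)+\eta_kV(k)+\Xi.\tag{4}$$

## C Control of the stochastic terms

**Lemma 3.** *Let $2\le k\le n$, $\lambda=n/k$ and $x\ge0$. With probability at least $1-10e^{-x}$,*
$$\Delta_k\le c_1\Big(\sigma B(k)\sqrt{x/n}+\frac{\sigma^2}n\big(\sqrt{\lambda x}+x\big)\Big).$$

*Proof.* Put $A=A_k$ and $\beta=(I_n-A)F^*$, so that $\|\beta\|^2=nB^2(k)$. Then
$$n\big(R_k-Z-B^2(k)+V(k)\big)=\varepsilon^\top(A^\top A-2A)\varepsilon+\sigma^2\lambda+2\langle(I_n-A)^\top\beta,\varepsilon\rangle,$$
$$n\big(\mathcal L_k-\mathrm{MSE}(k)\big)=\varepsilon^\top A^\top A\varepsilon-\sigma^2\lambda-2\langle A^\top\beta,\varepsilon\rangle,$$
$$n(Z-\sigma^2)/k=\varepsilon^\top(I_n/k)\varepsilon-\sigma^2\lambda.$$
All three expressions are centered. The three matrices have Frobenius norm at most $(\kappa+2)\sqrt\lambda$ and spectral norm at most $\kappa(\kappa+2)$. The two vectors have norm at most $(1+\kappa)\|\beta\|$. Apply Lemma 1 five times. ∎

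**Lemma 4.** *With probability at least $1-e^{-v}$,*
$$\Xi\le\frac{c\sigma^2}n\Big(N(v+\log N)+\sqrt v\min\{\sqrt n,e^{c\sqrt v}\}\Big).$$
*For the dense ladder, the second term can be omitted. For both ladders, $(\mathbb E\,\Xi^4)^{1/4}\le c\sigma^2N\log N/n$.*

*Proof.* Let $\ell=\log(10(N+1))$. Apply Lemma 3 at each $k\in\mathcal G$ with $x=v+\ell+\log\lambda$, where $\lambda=n/k$. By (3), the failure probabilities sum to at most $e^{-v}$. We also have
$$c_1\sigma B(k)\sqrt{x/n}\le\eta B^2(k)+\frac{c_1^2N\sigma^2x}{4n}.$$
So on the good event, $n\Xi/\sigma^2$ is at most the positive part of the maximum over $k\in\mathcal G$ of
$$c_1\sqrt{\lambda x}+c_2Nx-\eta_k\lambda.\tag{5}$$
We will use the inequality $a\log y-y\le a\log a$, valid for $a,y>0$.

Suppose first that $\eta_k=\eta$. This always holds for the dense ladder, where $\theta_j\ge1/6$. Then (5) is at most $c_3Nx-\lambda/(2N)$. Taking $y=\lambda/(2N)$ bounds this by $cN(v+\log N)$.

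Otherwise $k=a_j\ge N$ is a rung of the sparse ladder, and
$$\eta_k\lambda=\theta_j\lambda\ge4\phi,\qquad\phi=\sqrt\lambda\log(e\lambda)/32.$$
Then (5) is at most the sum of the following four terms.

- The term $c_2Nx-\phi$ is at most $cN(v+\log N)$, by taking $y=\sqrt\lambda/32$.
- The term $c_1\sqrt{\lambda\log\lambda}-\phi$ is negative when $\log\lambda>(32c_1)^2$, so it is at most $c$.
- For $w=v$ and $w=\ell$, the term $c_1\sqrt{\lambda w}-\phi$ is positive only if $\log\lambda\le32c_1\sqrt w$. It is therefore at most $c_1\sqrt w\min\{\sqrt n,e^{16c_1\sqrt w}\}$. For $w=\ell$, this is at most $cN$.

This proves the tail bound. Integrating its fourth power against $e^{-v}dv$ gives the moment bound. ∎

## D Deterministic control of the bias and variance

**Lemma 5.** *Let $2\le k\le n$, $D\ge0$ and $\rho\in\{0,1\}$ satisfy*
$$B^2(m)\le D+\rho V(m)\qquad\text{for all }2\le m\le k.$$
*If the ladder is sparse, assume $\rho=0$. Put $\Omega=\frac{k+1}{k-1}(D+\rho V(k))+V(k)$. Then*
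$$\max\{\mathcal L_{\widehat k},V(\widehat k)\}\le(1+14\eta)\,\Omega+8\,\Xi.$$

*Proof.* Define
$$H(m)=\frac{m+1}{m-1}B^2(m)+V(m),\qquad\mathcal K=\mathcal W\cup\{a_i:\ a_i<k_-/8\}.$$
We have $H(m)\ge\mathrm{MSE}(m)$ for all $m\ge2$, and $H(m)\le(1+3\eta)\mathrm{MSE}(m)$ for $m\ge N$.

By construction, $k_-$ has passed a test against every earlier rung:
$$S_{k_-}(-2)\le S_{a_i}(\theta_i)\qquad\text{whenever }a_i<k_-.\tag{6}$$
This can be rewritten as
$$\Big(1-\frac3{k_-+1}\Big)S_{k_-}(1)\le\Big(1-\frac{1-\theta_i}{a_i+1}\Big)S_{a_i}(1).$$
If $a_i<k_-/8$, then $\frac3{k_-+1}\le\frac1{2a_i}\le\frac{1-\theta_i}{a_i+1}$, because $\theta_i\le1/4$ and $a_i\ge2$. For such rungs, $S_{k_-}(1)\le S_{a_i}(1)$. Hence $\widehat k$ minimizes $S_m(1)$ over all of $\mathcal K$.

Now (4) with $t=1$ gives
$$(1-\eta)H(\widehat k)\le(1+\eta)\min_{\mathcal K}H+2\Xi,\qquad\mathcal L_{\widehat k}\le(1+\eta)H(\widehat k)+\Xi.$$
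Therefore
$$\max\{\mathcal L_{\widehat k},V(\widehat k)\}\le(1+4\eta)\min_{\mathcal K}H+4\Xi.$$
Since $(1+4\eta)(1+8\eta)\le1+14\eta$, it suffices to prove
$$\min_{\mathcal K}H\le(1+8\eta)\Omega+3\Xi.\tag{7}$$
Let $g=[k]$. There are three cases.

**Case 1: $g\in\mathcal K$.** If $k\le N$, then $g=k$ and $H(g)\le\Omega$. Otherwise $g\ge N$, and (3) gives
$$H(g)\le(1+3\eta)\big(D+(1+\rho)V(g)\big)\le(1+3\eta)(1+\eta)\Omega.$$

**Case 2: $g>Nk_+$.** Then $k_+<a_J$, so $k_+$ failed a test. That is, $S_{k_+}(-2)>S_{a_i}(\theta_i)$ for some $i$. Since $\eta_{a_i}\le\theta_i$, (4) gives $S_{a_i}(\theta_i)\ge Z-\Xi$. Applying (4) at $k_+$ as well,
$$-\Xi\le(1+\eta)B^2(k_+)-(2-\eta)V(k_+)+\Xi.$$
As $k_+\le k$, we have $B^2(k_+)\le D+V(k_+)$. It follows that $V(k_+)\le2D+3\Xi$.

The point $m=[Nk_+]$ lies in $\mathcal W$ and satisfies $N\le m\le k$. By (3), $V(m)\le\eta(1+\eta)V(k_+)$. Hence
$$H(m)\le(1+3\eta)\big(D+2V(m)\big)\le(1+8\eta)D+\Xi.$$

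**Case 3: $g<k_-/8$ and $g$ is not a rung.** Then the ladder is sparse, $\rho=0$ and $g>N$. Choose $i$ with $N\le a_i<g<a_{i+1}$. Since $a_{i+1}$ is a grid point larger than $[k]$, we have $a_{i+1}>k$. Thus
$$2\theta_iV(a_i)=\tfrac12V(a_{i+1})\le\tfrac12V(k).$$
Apply (4) to both sides of (6), using $k_->8N$ and $B^2(a_i)\le D$:
$$(1-2\eta)B^2(k_-)-(2+\eta)V(k_-)-\Xi\le(1+3\eta)D+\tfrac12V(k)+\Xi.$$
By (3), $3V(k_-)\le\frac38(1+\eta)V(k)\le\frac12V(k)$. Therefore
$$(1-2\eta)\,\mathrm{MSE}(k_-)\le(1+3\eta)\Omega+2\Xi.$$
Finally, $H(k_-)\le(1+\eta)\mathrm{MSE}(k_-)$ because $k_->8N$, and $\frac{(1+\eta)(1+3\eta)}{1-2\eta}\le1+8\eta$. This proves (7). ∎

## E Proof of Theorem 1

**Error bounds.** In Lemma 5, take $\rho=0$ and $D=\max_{m\le k}B^2(m)$, with $k$ attaining the minimum in $\overline{\mathcal R}$. This gives $\Omega=\overline{\mathcal R}$ for both ladders.

For the dense ladder we may also take $\rho=1$, $D=2B^2(2)$ and $k=k^*-1$. This gives
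$$\Omega=\frac{k^*}{k^*-2}\big(2B^2(2)+2V(k^*)\big),$$
which equals $\mathcal R^*$ when $k^*\ge6$. When $k^*<6$, taking $k=2$ shows that $\overline{\mathcal R}\le3B^2(2)+\sigma^2/2\le\mathcal R^*$. Lemma 4 now gives all the error bounds.

**Fits for the dense ladder.** Since $\log(1+\eta)\ge\eta/2$, we have $|\mathcal G|\le2N\log n$. Every fitted value of $k$ is at most $Nk_+\le\frac32Nk_-\le12N\widehat k$.

**Fits for the sparse ladder.** Renumber the rungs so that $a_0=N$, and put $u_j=\log(en/a_j)$. This sequence is decreasing, and $1\le u_j\le\log n$. Except possibly at the last step of the ladder, $a_{j+1}\ge2\sqrt{na_j}/(1.1\,u_j)$. Hence
$$u_{j+1}\le\min\Big\{\frac{u_j}2\Big(1+\frac{2\log u_j}{u_j}\Big),\ u_j-\frac13\Big\}.$$
While $u_j\ge9$, the first bound gives $u_{j+1}\le3u_j/4$. The product of the factors $1+2\log u_j/u_j$ over these steps is therefore bounded by an absolute constant. Once $u_j<9$, at most $25$ steps remain. Consequently, at every rung,
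$$u_j\le C2^{-j}\log n.\tag{8}$$

A climb that ends below $N$ uses at most $N$ fits and needs no bisection. Suppose it ends at $a_j\ge N$. It has then used at most $N+j+1$ fits. At most $2Nu_j$ grid points lie above $a_j$, so Step 2 uses at most $1+\log_2(2Nu_j)$ fits. By (8), the two steps together use at most $\log_2\log n+CN$ fits. Step 3 uses at most $|\mathcal W|\le1+2N\log(12N)$ more. ∎

## F Proof of Corollary 1

Here $c'$ denotes constants with the dependence allowed in the corollary, and $\delta_n=n^{-2\alpha/(2\alpha+d)}$. Adding a constant to $f^*$ changes neither $\widehat k$ nor the error. We may therefore assume $|f^*|\le\mathcal M:=Ld^{\alpha/2}$.

### F.1 Bounding the benchmark

Take $k=\lceil1/\delta_n\rceil$, and let $r_i$ be the distance from $x_i$ to its $k$-th nearest design point. Then
$$\max_{m\le k}B^2(m)\le\frac{L^2}n\sum_ir_i^{2\alpha}.$$

Suppose $2\alpha\le d$. No point lies in $k$ of the open balls with centers $x_i$ and radii $r_i/2$. Otherwise, for the largest of these balls, $k$ design points would be at distance less than $r_i$ from its center $x_i$. Comparing volumes gives $\sum_ir_i^d\le c'k$. By Jensen's inequality, $n^{-1}\sum_ir_i^{2\alpha}\le c'(k/n)^{2\alpha/d}$.

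Suppose $2\alpha>d$, so that $d=1$. The $\mathbb P_X$-mass of $[x_i-r_i,x_i+r_i]$ is at least $p_{\min}r_i$, and it has the $\mathrm{Beta}(k-1,n-k+1)$ law. Hence $\mathbb Er_i^8\le c'(k/n)^8$.

In both cases $(\mathbb E\overline{\mathcal R}^4)^{1/4}\le c'\delta_n$. Applying Lemmas 2, 4 and 5 conditionally on the design gives
$$\mathbb E\mathcal L_{\widehat k}\le c'\delta_n,\qquad s:=\big(\mathbb E\,\widehat k^{-4}\big)^{1/4}\le c'\delta_n.\tag{9}$$

### F.2 Change-of-norm argument

Fix $k\in\mathcal G$. Let $\bar f_k(x)$ be the $\mathbb P_X$-average of $f^*$ over the smallest closed ball around $x$ of mass $k/n$. Let $\mathcal I$ index the design points in that ball. One of the sets $\mathcal I$ and $\mathcal N_k(x)$ contains the other, so
$$k\,|f^k(x)-\bar f_k(x)|\le\Big|\sum_{j\in\mathcal N_k(x)}\varepsilon_j\Big|+\mathcal M\big||\mathcal I|-k\big|+\Big|\sum_{j\in\mathcal I}f^*(x_j)-k\bar f_k(x)\Big|.$$
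Each of the three terms involves a sum of independent centered variables (the first one conditionally on the design). In each sum, the second moments add up to at most $c'k$, and so do the fourth moments. Thus
$$\mathbb E|f^k(x)-\bar f_k(x)|^4\le c'/k^2.$$
The same bound holds at $x=x_i$, because conditioning on $x_i$ changes only one bounded summand in each of the last two sums.

Next let $\mu=\|\bar f_k-f^*\|_2^2$ and $\xi=\mu-\|\bar f_k-f^*\|_n^2$. The function $\bar f_k-f^*$ is deterministic and bounded, so $\mathbb E\xi^4\le c'(\mu^2/n^2+\mu/n^3)$. For $\mu>0$ we also have $(2\xi-\mu)_+\le\min(\mu,\xi^2/\mu)$. Treating $\mu\le1/n$ and $\mu>1/n$ separately gives $\mathbb E(2\xi-\mu)_+^2\le c'/n^2$.

It follows that
$$W_k:=\|f^k-\bar f_k\|_2^2+\|f^k-\bar f_k\|_n^2+(2\xi-\mu)_+$$
satisfies $\mathbb EW_k^2\le c'/k^2$. Since $\mu\le2\|\bar f_k-f^*\|_n^2+(2\xi-\mu)_+$, two applications of $(a+b)^2\le2a^2+2b^2$ give
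$$\|f^k-f^*\|_2^2\le8\mathcal L_k+8W_k.$$
Finally, $\mathbb P(\widehat k=k)\le\min(1,s^4k^4)$. By the Cauchy–Schwarz inequality and the geometric spacing of $\mathcal G$,
$$\mathbb EW_{\widehat k}\le c'\sum_{k\in\mathcal G}\min(1/k,\ s^2k)\le2c'(N+1)s.$$
The corollary follows from (9). ∎

## G Proof of Proposition 1

Let $i'$ be the index other than $i$ in $\mathcal N_2(x_i)$. For $f^*=0$,
$$n(2R_2-Z)=\tfrac12\sum_i(\varepsilon_i-\varepsilon_{i'})^2-\|\varepsilon\|^2=\varepsilon^\top G\varepsilon,$$
where $G$ is symmetric with zero trace. We have $\|G\|_2\le c$. Since $G_{ii'}\le-1/2$, we also have $\|G\|_F^2\ge n/4$.

After diagonalization, $\varepsilon^\top G\varepsilon$ is a weighted sum of independent centered $\chi_1^2$ variables, with variance at least $n\sigma^4/2$. Let $\Phi$ be the standard normal distribution function. The Berry–Esseen theorem gives
$$\mathbb P\big(2R_2-Z\le-\sigma^2/\sqrt{2n}\big)\ge\Phi(-1)-C\|G\|_2/\|G\|_F\ge0.15-c/\sqrt n.$$
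By Lemma 3 with $x=2\log n$, with probability at least $1-10/n$,
$$\Delta_k\le V(k)/2+c\sigma^2\log n/n\qquad\text{for all }k\ge2.$$
Since $k^\tau\ge2$, on both events we have
$$-\tfrac32V(k^\tau)-\frac{c\sigma^2\log n}n\le R_{k^\tau}-Z\le-\frac{\sigma^2}{\sqrt{2n}}.$$
Hence
$$\mathcal L_{k^\tau}\ge\tfrac12V(k^\tau)-\frac{c\sigma^2\log n}n\ge\frac{\sigma^2}{3\sqrt{2n}}-\frac{c\sigma^2\log n}n .$$
As $3\sqrt2<5$, the claim follows for large $n$. ∎

## H Proof of Theorem 2

By scaling, take $\sigma=1$. Round $\Gamma$ up to a power of two. Write $\mathbb P_F$ for the law when $F^*=F$.

### H.1 The design

Let $n=2^p$. Put $x_i=\sum_{l=1}^p\omega_l4^{-l}$, where $\omega_1\dots\omega_p$ is the binary expansion of $i-1$. For a power of two $h$, an *$h$-block* is a set of indices $\{sh+1,\dots,(s+1)h\}$. The two halves of a $2h$-block are called *siblings*.

If the digits of two points first differ at place $l$, their distance lies strictly between $\frac23 4^{-l}$ and $\frac43 4^{-l}$. So for $h\le k<2h$ and $i$ in an $h$-block $Q$, the set $\mathcal N_k(x_i)$ consists of $Q$ and the $k-h$ indices of its sibling closest to $Q$. For every power of two $h$, it follows that:

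- **(a)** If $k\ge h$, every vector in the range of $A_k$ is constant on $h$-blocks.
- **(b)** If $k\le h$, then $A_ku=u$ for every $u$ that is constant on $h$-blocks.
- **(c)** If $k\ge h$, every neighborhood is an interval $\{s+1,\dots,t\}$, with $s$ and $t$ congruent to $0$ or $\pm k$ modulo $h$.

### H.2 The rule returns a large value under pure noise

Let $\pi_0=\frac34\Phi(-3)$, and let $\Lambda_0$ be the smallest power of two with $\Lambda_0\ge32\Gamma/\pi_0$. If $\Lambda_0>n$, the theorem is trivial for $C$ large. Otherwise we claim that
$$\mathbb P_0(\widetilde k<n/\Lambda_0)\le1/2.\tag{10}$$

Fix a power of two $h<n/\Lambda_0$. There are $n/(2h)\ge\Lambda_0$ sibling pairs of $h$-blocks. Call a pair *good* if both of the following hold:

- the noise sums to at least $3\sqrt h$ on the left block;
- all initial partial sums of the noise on the right block are at most $2\sqrt h$ in absolute value.

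By Kolmogorov's maximal inequality, each pair is good with probability at least $\pi_0$, independently of the others. For every $h\le k<2h$, a good pair has $A_k\varepsilon\ge1/(2\sqrt h)$ on its left block. It therefore contributes at least $1/4$ to $n\mathcal L_k$.

By Chebyshev's inequality, there are at least $\pi_0\Lambda_0/2$ good pairs, except with probability at most $8h/(\pi_0n)$. Summing over $h$, we get $n\mathcal L_k\ge\pi_0\Lambda_0/8$ for all $k<n/\Lambda_0$, except with probability at most $8/(\pi_0\Lambda_0)$.

Condition (2) with $m=n$ gives $\mathbb E_0[n\mathcal L_{\widetilde k}]\le\Gamma$. By Markov's inequality, the probability in (10) is at most $8(1+\Gamma)/(\pi_0\Lambda_0)\le1/2$.

### H.3 A gap between queries hides a signal

Define
$$M_i=2^{i+5},\qquad\Lambda_{i+1}=8\Gamma^2M_i^7\Lambda_i^2,$$
and let $i_{\max}$ be the largest $i$ with $\Lambda_i\le n$. Fix $i<i_{\max}$ and set
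$$M=M_i,\qquad b=n/\Lambda_i,\qquad a=n/\Lambda_{i+1},\qquad m=b/(2M).$$
These are powers of two, and $m\ge2a$.

Let $\mathcal E_i$ be the event that $\widetilde k\ge b$, no query lies in $[a,b)$, and at most $i$ queries are at least $b$. We claim that
$$\mathbb P_0(\mathcal E_i)\le4/M_i.\tag{11}$$

Split each $b$-block into $M$ blocks of size $2m$, in positions $1,\dots,M$. Say that a query $k\ge b$ *cuts* position $s$ if some $k$-neighborhood contains part, but not all, of a $2m$-block in that position. By (c), each query cuts at most two positions. Let $\mathcal E_{i,s}$ be the part of $\mathcal E_i$ on which no query cuts $s$. Since $2i\le M/2$, averaging over $s$ gives a position with
$$\mathbb P_0(\mathcal E_i)\le2\,\mathbb P_0(\mathcal E_{i,s}).$$

Let $U$ be the space of vectors that are supported on the $2m$-blocks in position $s$, sum to zero on each of them, and are constant on $a$-blocks. Then
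$$\dim U=\Lambda_i(2m/a-1)\ge\frac{\Lambda_{i+1}}{2M}=4\Gamma^2M^6\Lambda_i^2.$$
Take $u\in U$. If $k<a$, then $(I_n-A_k)u=0$ by (b). If $k\ge b$ does not cut $s$, then $A_ku=0$, and also $A_k^\top u=0$ by (a).

Let $O$ be an orthogonal map that fixes $U^\perp$ pointwise. Then $OY-Y\in U$ and $\|OY\|=\|Y\|$. Since
$$nR_k=\|(I_n-A_k)Y\|^2=\|Y\|^2-2\langle Y,A_kY\rangle+\|A_kY\|^2,$$
both kinds of query receive the same answer for $Y$ and for $OY$. Fix the random seed. By induction on the queries, if $Y\in\mathcal E_{i,s}$, the rule runs identically on $Y$ and $OY$. So $\mathcal E_{i,s}$ is invariant under all such maps $O$.

For $F\in U$ with $\|F\|=\mu$, it follows that $\mathbb P_F(\mathcal E_{i,s})=\overline{\mathbb P}(\mathcal E_{i,s})$. Here $\overline{\mathbb P}$ is the mixture of the laws $\mathbb P_{\mu\vartheta}$, with $\vartheta$ uniform on the unit sphere of $U$. If $\vartheta'$ is an independent copy of $\vartheta$, then
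$$1+\chi^2(\overline{\mathbb P},\mathbb P_0)=\mathbb E\,e^{\mu^2\langle\vartheta,\vartheta'\rangle}\le\exp\Big(\frac{\mu^4}{2\dim U}\Big).$$
The inequality follows from $\mathbb E\langle\vartheta,\vartheta'\rangle^{2j}\le(2j-1)!!/(\dim U)^j$.

Choose $\mu^2=2\Gamma M^2\Lambda_i=\Gamma Mn/m$. The $\chi^2$-divergence is then at most $M^{-2}$, so
$$\mathbb P_0(\mathcal E_{i,s})\le\mathbb P_F(\mathcal E_{i,s})+1/M.$$

Now let $F$ equal $\mu/\sqrt{2m}$ and $-\mu/\sqrt{2m}$ on the two halves of one $2m$-block in position $s$, and zero elsewhere. Then $F\in U$. Its squared amplitude is $2\Gamma M^3\Lambda_i^2/n\le\Lambda_{i+1}/n\le1$. By (b), $B^2(k)=0$ for $k\le m$, so (2) applies.

By (a), $A_kY$ is orthogonal to $F$ when $k\ge b$. Hence $n\mathcal L_{\widetilde k}\ge\mu^2$ on $\mathcal E_{i,s}$. Markov's inequality gives
$$\mathbb P_F(\mathcal E_{i,s})\le\frac{\Gamma n}{m\mu^2}=\frac1M.$$
This proves (11).

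### H.4 Counting the queries

We have $\sum_i4/M_i\le1/4$. By (10) and (11), with $\mathbb P_0$-probability at least $1/4$, the rule returns $\widetilde k\ge n/\Lambda_0$ and no event $\mathcal E_i$ occurs.

On this event, let $\nu_i$ be the number of queries that are at least $n/\Lambda_i$. We show by induction that $\nu_i\ge i$ for $i\le i_{\max}$. This is clear for $i=0$. If $\nu_i\ge i+1$, then $\nu_{i+1}\ge i+1$. If $\nu_i=i$, then some query lies in $[n/\Lambda_{i+1},n/\Lambda_i)$ because $\mathcal E_i$ fails, and again $\nu_{i+1}\ge i+1$. Hence $q\ge i_{\max}$.

Finally, the sequence $w_i=\log_2\Lambda_i+7i+45+2\log_2\Gamma$ satisfies $w_{i+1}=2w_i$ and $w_0\le C\log(2\Gamma)$. Therefore
$$\log_2n<\log_2\Lambda_{i_{\max}+1}\le2^{\,i_{\max}+1}w_0\le C\,2^{q}\log(2\Gamma).$$
Taking logarithms completes the proof. ∎
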